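# $\mathcal H_2$ Optimal Distributed Filtering for Linear Systems with Small Communication Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mathcal H_2$ optimal distributed filtering over all linear time-invariant local filters that exchange their estimates on a strongly connected directed graph, with communication noise of amplitude $\sigma\to0$. The centralized problem is assumed regular, and the system detectable from the estimated output. If the sensors are redundant, which is a rank condition on the Kalman gain, the optimal cost exceeds the centralized cost by an amount of order $\sigma\log(1/\sigma)$. Local filters of dimension proportional to $\log(1/\sigma)$ are necessary and sufficient for this rate. Under a stronger rank condition we obtain the coefficient of $\sigma\log(1/\sigma)$ in closed form, and attain it by approximating a half-order integrator. If in addition the full state is estimated, we determine the trade-off between filter dimension and cost. In that case the best consensus filter with constant gains has excess cost of order $\sigma^{2/3}$.

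## I. Introduction

In distributed filtering, several nodes each measure part of the output of a system and cooperate to estimate its state. The usual architecture gives each node a copy of the system, a correction by its own measurement, and a correction by its disagreement with its neighbors [2].

Jiao, Trentelman and Camlibel [1] posed the problem of choosing the gains of this architecture optimally. They noted that the problem is non-convex and that it is unclear whether it has a closed-form solution, and they derived sufficient conditions for a prescribed $\mathcal H_2$ or $\mathcal H_\infty$ bound. Non-convexity of a related discrete-time problem was shown in [3].

With perfect communication, the cost can be brought arbitrarily close to that of the centralized Kalman–Bucy filter by letting the coupling gain tend to infinity [4]–[6]. Large gains amplify errors on the links, so the natural optimal filtering problem includes these errors in the cost. For noisy links, sufficient $\mathcal H_\infty$ conditions were given in [7], and the gains of a particular filter for a scalar process were tuned in [8]. The optimal decay exponent of the error over all coding schemes was recently determined at high signal-to-noise ratio in [9], for systems without process or measurement noise. These works do not determine the best steady-state cost of a disturbed system, or whether the usual architecture comes close to it.

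We address both questions for small link noise $\sigma$, allowing linear time-invariant local filters of any structure and order. Let $N$ be the number of nodes and $J_c$ the centralized cost. Under the standing assumptions of Section II, our contributions are as follows.

1. For redundant sensors, the optimal cost exceeds $NJ_c$ by an amount of order $\sigma\log(1/\sigma)$. Filters of any fixed order miss this rate by a power of $\sigma$ (Theorem 10).
2. For strongly redundant sensors, the optimal cost is
$$NJ_c+\frac{2\kappa}{\pi}\,\sigma\log\frac1\sigma+O(\sigma).$$
The constant $\kappa$, and a filter with this cost, are computed from one Riccati equation and the graph Laplacian (Theorem 11).
3. For strongly redundant scalar sensors and full-state estimation, $\ell$ additional states per node give an optimal excess cost of order $\sigma^{1-1/(4\ell+3)}$. The architecture of [1] is the case $\ell=0$. Theorem 12 also covers vector sensors and growing $\ell$.

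The underlying conflict is that a measurement can move the estimates of other nodes only by first creating disagreement. If a small disagreement is to suffice, the network must react strongly to it, and then it also reacts strongly to link noise. A similar conflict is known for market prices [10].

Our construction uses the averaging idea of [4], [5] and the geometric pole placement of [11], [13]. Our bounds on the filter order use Newman's inequality [11] and are related to classical estimates for Zolotarev's problem [12].

Section II contains preliminaries and Section III states the problems. Section IV proves the results, Section V gives an example, and Section VI concludes.

### Notation

We write $\|\cdot\|$ for the Frobenius norm, $\dagger$ for the Moore–Penrose inverse, $\mathbf 1$ for the vector of $N$ ones, and $\operatorname{col}$ for vertical stacking. A rational matrix is *stable* if it has no poles in $\operatorname{Re}s\ge0$. Statements about frequencies may exclude finitely many points.

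The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the system and the graph. They do not depend on $\sigma$, the frequency, the filter or its order. We always assume that $\sigma>0$ is smaller than such a constant.

## II. Preliminaries

### A. Graph Theory

The communication graph is a strongly connected directed graph with $N\ge2$ nodes, weights $a_{ik}\ge0$ and Laplacian $L$.

**Lemma 1** ([1, Lemma 1]). *There is a unique positive row vector $\theta$ with $\theta L=0$ and $\theta\mathbf 1=N$. With $\Theta=\operatorname{diag}(\theta_i)$, the matrix $\Theta L+L^\top\Theta$ is the Laplacian of a connected undirected graph.*

Put $\Lambda=\Theta L$. Then $\Lambda\mathbf 1=0$ and $\mathbf 1^\top\Lambda=0$, and the restriction $\Lambda_0$ of $\Lambda$ to $\mathbf 1^\perp$ has positive definite symmetric part. In particular, $\Lambda^\dagger\Lambda$ is the orthogonal projection onto $\mathbf 1^\perp$.

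### B. The Centralized Optimal Filter

Consider the system
$$\dot x=Ax+Ed,\qquad y_i=C_ix+D_id,\qquad z=Hx,\tag{1}$$
with $x\in\mathbb R^n$, $z\in\mathbb R^p$ and $i=1,\dots,N$. Let $y,C,D$ be obtained by stacking the $y_i,C_i,D_i$. Let $I_i$ be the matrix with $I_iy=y_i$.

Throughout, we assume that $(C,A)$ and $(H,A)$ are detectable. We also make the usual regularity assumption that $D$ and $\begin{pmatrix}A-\mathrm j\omega I&E\\ C&D\end{pmatrix}$ have full row rank for all real $\omega$.

The filtering Riccati equation then has a stabilizing solution $P$ [14]. Put
$$K=(K_1\ \cdots\ K_N)=(PC^\top+ED^\top)(DD^\top)^{-1},\qquad E_K=E-KD.$$
The matrix $A_K=A-KC$ is Hurwitz, and
$$A_KP+PA_K^\top+E_KE_K^\top=0,\qquad E_KD^\top+PC^\top=0.\tag{2}$$
The optimal centralized cost is $J_c=\operatorname{tr}HPH^\top$. The optimal filter and the innovation factor are
$$W=(W_1\ \cdots\ W_N)=H(sI-A_K)^{-1}K,\qquad \Phi=I+C(sI-A)^{-1}K.$$
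They satisfy $\Phi^{-1}=I-C(sI-A_K)^{-1}K$ and $W\Phi=H(sI-A)^{-1}K$. We write
$$h=HK,\qquad h_i=HK_i,\qquad \rho_i=\operatorname{rank}h_i,$$
so that $W=h/s+O(|s|^{-2})$ at infinity.

### C. Rational Functions

We will use the following fact about minors:

(M) Every $k\times k$ minor of $H_0(sI_m-A_0)^{-1}B_0$, multiplied by $\det(sI_m-A_0)$, is a polynomial of degree at most $m-k$.

Indeed, the product is a polynomial by Schur's determinant formula, and it grows at most like $|s|^{m-k}$.

We say that measurable functions $f_1,\dots,f_\rho\ge0$ of $\omega>0$ have *degree at most $m$* if, for all $t$,
$$\prod_{l=1}^\rho\big(t+f_l(\omega)\big)=\sum_{k=0}^\rho t^{\rho-k}\,\frac{q_k(\omega^2)}{q_0(\omega^2)},$$
where the $q_k$ are real polynomials of degree at most $m$. The quantity
$$R(\omega)=\max_l\max\Big\{\frac{\omega f_l(\omega)}{\sigma},\frac{\sigma}{\omega f_l(\omega)}\Big\}\in[1,\infty]\tag{3}$$
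measures how well these functions approximate $\sigma/\omega$.

**Lemma 2.** *Let $f_1,\dots,f_\rho$ have degree at most $\rho\ell$, and let $T=1/(\sigma\omega_1)>1$. Then*
$$\int_{\omega_1}^{1/\sigma}\min\Big\{\frac1{\sigma\omega},R(\omega)\Big\}\frac{d\omega}{\omega}\ \ge\ \max\Big\{\log T,\ \tfrac15\min\{\ell+1,\log T\}\,T^{1/(4\ell+3)}\Big\}.$$

*Proof.* The minimum under the integral is at least one, which gives the bound $\log T$.

Put $\nu=2\ell+1$, $R_l=\omega f_l/\sigma$ and $\varphi(x)=\log|(1+x)/(1-x)|$. For $x>0$ we have $\varphi(x)=\varphi(1/x)\ge0$. The power series of $\varphi$ gives
$$\int_0^\infty\varphi(x)\frac{dx}x=\frac{\pi^2}2,\qquad \int_0^{a}\varphi(x)\frac{dx}x\le\varphi(a)\quad(0<a\le1).\tag{4}$$

For $t>0$ we have $\prod_l(t\pm R_l)=q(\pm\omega)/q_0(\omega^2)$, where
$$q(\omega)=\sum_kt^{\rho-k}(\omega/\sigma)^kq_k(\omega^2)$$
is nonzero and has degree at most $\rho\nu$. Each complex root $\xi$ of $q$ satisfies $\log|(\omega-\xi)/(\omega+\xi)|\le\varphi(|\xi|/\omega)$. This yields Newman's inequality
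$$\sum_l\int_0^\infty\varphi(R_l/t)\frac{d\omega}\omega\le\rho\nu\frac{\pi^2}2.\tag{5}$$

For $\lambda\ge1$, integrate (5) in $t$ against the measure $dt/t$ on $[1/\lambda,\lambda]$ plus a unit mass at each endpoint. This measure has total mass $2+2\log\lambda$. By (4), the integral of $\varphi(R_l/t)$ against it is at least $\pi^2/2$ whenever $1/\lambda\le R_l\le\lambda$. Hence
$$\int_{\{R\le\lambda\}}\frac{d\omega}\omega\le2\nu(1+\log\lambda).\tag{6}$$

If $\log T<3\nu$, then $T^{1/(4\ell+3)}<5$, and the bound $\log T$ suffices. Otherwise define $\lambda\ge1$ by $(2\nu+1)\log\lambda=\log T-3\nu$. The interval $[\omega_1,1/(\sigma\lambda)]$ has logarithmic length $2\nu\log\lambda+3\nu$. By (6), it contains a set of logarithmic measure at least $\nu$ on which $R>\lambda$. The integral is therefore at least $\nu\lambda\ge\frac15\nu T^{1/(4\ell+3)}$. ∎

## III. Problem Formulation

Node $i$ computes an estimate $\zeta_i$ of $z$ from $y_i$ and from the signal
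$$u_i=\sum_ka_{ik}(\zeta_k-\zeta_i)+\sigma v_i,$$
where $v_i$ is the communication noise. Its filter is an arbitrary system
$$\dot\xi_i=A_i\xi_i+G_iy_i+F_iu_i,\qquad\zeta_i=H_i\xi_i,\qquad\xi_i\in\mathbb R^{m_i}.\tag{7}$$
For $H=I$, the filter of [1] is the special case
$$\dot\zeta_i=A\zeta_i+G_i(y_i-C_i\zeta_i)+F_iu_i.\tag{8}$$
More generally, that filter has the form (7) whenever $H$ has full column rank.

**Definition 3.** The distributed filter (7) is *admissible* if:

1. the interconnection of the local filters, with $y=0$ and $v=0$, is asymptotically stable;
2. for $d=0$ and $v=0$, the error $\eta=\operatorname{col}(z-\zeta_i)$ tends to zero from every initial state of (1) and (7).

Its cost $J$ is the squared $\mathcal H_2$ norm from $(d,v)$ to $\eta$.

Since $(H,A)$ is detectable, each node can also reconstruct $x$ from $\zeta_i$ by a standard observer.

**Problem 1.** Determine the infimum $J^*(\sigma)$ of $J$ over all admissible filters, and find filters that approach it.

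**Problem 2.** Determine how this infimum changes when the orders $m_i$ are bounded.

We solve these problems asymptotically in $\sigma$ under the following conditions.

**Definition 4.** The sensors are *redundant* if $\sum_i\rho_i>\operatorname{rank}h$. They are *strongly redundant* if $h$ has rank $p$ after deletion of any one block $h_i$.

Strong redundancy implies redundancy. Redundancy holds as soon as more than $p$ of the $h_i$ are nonzero. For scalar $z$, both conditions say that at least two $h_i$ are nonzero.

## IV. $\mathcal H_2$ Optimal Distributed Filter Design

We first express the cost in the frequency domain. Write (7) as $\zeta_i=\mathcal G_i(s)y_i+\mathcal F_i(s)u_i$, and let $\mathcal G,\mathcal F$ be the corresponding block diagonal matrices. Put $\mathbf L=L\otimes I_p$ and $\boldsymbol\Lambda=\Lambda\otimes I_p$. Then $\zeta=Xy+\sigma Zv$, where
$$(I+\mathcal F\mathbf L)X=\mathcal G,\qquad(I+\mathcal F\mathbf L)Z=\mathcal F.\tag{9}$$
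The deviation from the centralized filter is $\Delta=X-\mathbf 1\otimes W$.

**Lemma 5.** *Every admissible filter satisfies*
$$J-NJ_c=\frac1\pi\int_0^\infty e(\omega)\,d\omega,\qquad e(\omega)=\|(\Delta\Phi)(\mathrm j\omega)D\|^2+\sigma^2\|Z(\mathrm j\omega)\|^2.$$
*Moreover, $\|\Delta\|\lesssim\|\Delta\Phi D\|$ on the imaginary axis.*

*Proof.* Put $T_c=H(sI-A_K)^{-1}E_K$ and $T_y=C(sI-A_K)^{-1}E_K+D$. The transfer matrix from $d$ to $\eta$ is $\mathbf 1\otimes T_c-\Delta\Phi T_y$, and that from $v$ is $-\sigma Z$.

If $(E,D)$ in (1) is replaced by $(K,I)$, the transfer matrix from $d$ to $\eta$ becomes $-\Delta\Phi$. Its impulse response consists of free responses of (1) and (7). Hence $\Delta\Phi$ is stable and strictly proper.

On the imaginary axis, (2) gives $T_yT_y^*=DD^\top$ and $T_cT_y^*=HP(-sI-A_K^\top)^{-1}C^\top$. The last matrix is orthogonal to $\mathcal H_2$, so the cross term in $J$ vanishes. The final assertion holds because $\Phi^{-1}$ is bounded and $D$ has full row rank. ∎

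For strongly redundant sensors, $S=hD$ has full row rank. In that case we define
$$S_i=h_iD_i,\qquad M_i=S_iS^\dagger,\qquad U_i=\sum_k(\Lambda^\dagger)_{ik}S_k(I-S^\dagger S),\tag{10}$$
$$\Sigma=\sum_iU_iU_i^\top,\qquad\kappa=\sqrt N\,\|\theta\|\operatorname{tr}\Sigma^{1/2}.\tag{11}$$
Note that $\sum_iM_i=I$ and
$$S_k(I-S^\dagger S)=(h_kI_k-M_kh)D.\tag{12}$$

The matrix $\Sigma$ is positive definite. To see this, suppose $w^\top U_i=0$ for all $i$. The matrices (12) sum to zero and $\Lambda^\dagger$ is injective on $\mathbf 1^\perp$, so $w^\top(h_kI_k-M_kh)=0$ for every $k$. Deleting block $k$ gives $w^\top M_k=0$, and summing over $k$ gives $w=0$.

### A. Lower Bounds

In the next two lemmas we find functions $f_l$ of low degree such that, with $R$ as in (3),
$$e(\omega)\gtrsim\frac\sigma\omega\min\Big\{\frac1{\sigma\omega},R(\omega)\Big\}.\tag{13}$$
For a fixed small constant $\epsilon_0>0$, inequality (13) is trivial where $e>\epsilon_0\omega^{-2}$. At the remaining frequencies, Lemma 5 gives
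$$\epsilon:=\omega\|\Delta\|\lesssim\omega\sqrt e\le\sqrt{\epsilon_0},\qquad \mathrm j\omega X=\mathbf 1\otimes h+O(\epsilon+1/\omega).\tag{14}$$

**Lemma 6.** *Let the sensors be redundant. Every admissible filter with orders at most $m$ satisfies*
$$J-NJ_c\gtrsim\max\Big\{\sigma\log\frac1\sigma,\ \min\Big\{m+1,\log\frac1\sigma\Big\}\,\sigma^{1-2/(12m+9)}\Big\}.$$

*Proof.* By redundancy, there are a real vector $b=\operatorname{col}(b_k)$ and an index $i$ with $hb=0$ and $h_ib_i\ne0$. At $s=\mathrm j\omega$ define
$$f=(\mathcal G_ib_i)^*(I+\mathcal F_i\mathcal F_i^*)^{-1}\mathcal G_ib_i=\min\{\|w\|^2+\|u\|^2:\ \mathcal G_ib_i=w+\mathcal F_iu\}.$$
Then
$$1+f=\frac{\det(I+\mathcal F_i\mathcal F_i^*+\mathcal G_ib_ib_i^\top\mathcal G_i^*)}{\det(I+\mathcal F_i\mathcal F_i^*)}.$$
By the Cauchy–Binet formula, each determinant is one plus a sum of squared moduli of minors of $(\mathcal F_i\ \ \mathcal G_ib_i)$. By (M), $f$ has degree at most $m$.

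Let $\omega\ge\sigma^{-1/3}$ and $e\le\epsilon_0\omega^{-2}$. Since $hb=0$, we have $Xb=\Delta b+O(\omega^{-2})$. Block row $i$ of $\mathcal Gb=Xb+\mathcal F\mathbf LXb$ provides a feasible pair $(w,u)$, so
$$f\lesssim\|Xb\|^2\lesssim e+\omega^{-4}.\tag{15}$$

Now take the minimizing pair. Let $b',w',u'$ have $i$th blocks $b_i,w,u$ and all other blocks zero. Then $\mathcal Gb'=w'+\mathcal Fu'$. Since $(I+\mathcal F\mathbf L)^{-1}=I-Z\mathbf L$, we get
$$Xb'=(I-Z\mathbf L)w'+Zu'.$$
By (14), $\|Xb'\|\gtrsim1/\omega$, so $1/\omega\lesssim(1+\|Z\|)\sqrt f$. By (15), $\omega^2f\lesssim\epsilon_0+\omega^{-2}$ is small. Therefore $\|Z\|^2f\gtrsim\omega^{-2}$.

Put $\bar e=\omega e/\sigma$ and $\bar f=\omega f/\sigma$. We have shown that $\bar e\gtrsim1/\bar f$, and (15) gives $\bar f\lesssim\bar e+1$. Together these imply $\bar e\gtrsim1$, and hence $\bar e\gtrsim\max\{\bar f,1/\bar f\}$. This proves (13) for $\omega\ge\sigma^{-1/3}$. Apply Lemma 5 and Lemma 2 with $\rho=1$, $\ell=m$ and $T=\sigma^{-2/3}$. ∎

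Strong redundancy gives sharper bounds.

**Lemma 7.** *Let the sensors be strongly redundant and the filter admissible.*

*(a) If $\ell\le\log(1/\sigma)$ is a nonnegative integer and some node has $\rho_i>0$ and $m_i\le p+\rho_i\ell$, then*
$$J-NJ_c\gtrsim(\ell+1)\,\sigma^{1-1/(4\ell+3)}.$$

*(b) For arbitrary orders, $J-NJ_c\ge\frac{2\kappa}\pi\sigma\log(1/\sigma)-O(\sigma)$.*

*Proof.* Let $\omega_0$ be a large constant, and consider $\omega\ge\omega_0$ with $e\le\epsilon_0\omega^{-2}$. By (9), $X+\mathcal F\mathbf L\Delta=\mathcal G$. Taking block row $i$ and deleting block column $i$ gives
$$X_{i,-i}=-\mathcal F_i(\mathbf L\Delta)_{i,-i}.$$
By (14) and strong redundancy, the left side has a right inverse of norm $O(\omega)$. Thus every $\mathcal F_i$ is invertible, and $Y_i:=\theta_i\mathcal F_i^{-1}=O(\epsilon)$.

Put $Q_i=Y_i\mathcal G_i$, and let $Y,Q$ be the corresponding block diagonal matrices. Then (9) becomes
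$$(Y+\boldsymbol\Lambda)X=Q,\qquad(Y+\boldsymbol\Lambda)Z=\Theta\otimes I.\tag{16}$$
In particular, $Q=YX+\boldsymbol\Lambda\Delta=O(\|\Delta\|)$.

(a) If $\det\mathcal F_i\equiv0$, there are no frequencies of the above kind, and (13) holds with constant $f_l$. Otherwise, fix a real matrix $b_i$ with $\rho_i$ columns such that $h_ib_i$ has full column rank. Let $f_1,\dots,f_{\rho_i}$ be the squared singular values of $\mathcal F_i^{-1}\mathcal G_ib_i$.

The elementary symmetric functions of the $f_l$ are sums of squared moduli of minors of this matrix. By Cramer's rule, each such minor is, up to sign, a $p\times p$ minor of $(\mathcal F_i\ \ \mathcal G_ib_i)$ divided by $\det\mathcal F_i$. By (M), the $f_l$ have degree at most $m_i-p\le\rho_i\ell$.

The bound on $Q$ gives $f_l\lesssim e$. The $i$th block columns of $X$ and $Z$ satisfy
$$X_{\cdot i}b_i=Z_{\cdot i}\mathcal F_i^{-1}\mathcal G_ib_i.$$
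By (14), the smallest singular value of the left side is $\gtrsim1/\omega$. So $\|Z\|^2f_l\gtrsim\omega^{-2}$ for every $l$. This proves (13), and Lemma 2 with $\omega_1=\omega_0$ gives (a).

(b) Let $\omega_0\le\omega\le\epsilon_0/(2\kappa\sigma)$ and $\mu=\sqrt{\sigma\omega}+1/\omega$. We claim that
$$e(\omega)\ge(1-O(\mu))\,\frac{2\kappa\sigma}\omega.\tag{17}$$
We may assume $e\le2\kappa\sigma/\omega$. Then (14) and (16) apply, with $\epsilon\lesssim\sqrt{\sigma\omega}$ and $\|Z\|\lesssim1/\sqrt{\sigma\omega}$. Put $\bar Y=\sum_iY_i$.

Summing the block rows of the first equation in (16) gives $\mathrm j\omega Q_i=\bar Yh_i+O(\epsilon\mu)$. Consequently
$$\mathrm j\omega\boldsymbol\Lambda\Delta D=\mathrm j\omega(Q-YX)D=\operatorname{col}(\bar YS_i-Y_iS)+O(\epsilon\mu).$$
Multiply by $\boldsymbol\Lambda^\dagger$ on the left and by $I-S^\dagger S$ on the right. The right side becomes $\operatorname{col}(\bar YU_i)+O(\epsilon\mu)$. The left side becomes $\mathrm j\omega\Delta D$ multiplied by two orthogonal projections. Since $\Phi=I+O(1/\omega)$ and $\epsilon\lesssim\omega\|\Delta\Phi D\|$, it follows that
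$$\|\bar Y\Sigma^{1/2}\|\le(1+O(\mu))\,\omega\|\Delta\Phi D\|.\tag{18}$$

Next, $YZ=O(1)$, so (16) gives $\boldsymbol\Lambda Z=O(1)$. Hence $Z=\mathbf 1\otimes Z_0+O(1)$, where $Z_0$ is the mean of the block rows and $\sqrt N\|Z_0\|\le\|Z\|$. Summing the block rows of the second equation in (16) gives $\bar YZ_0=\theta\otimes I+O(\epsilon)$. Multiply on the right by the isometry $\theta^\top\otimes I/\|\theta\|$. We find that $\bar Y$ is invertible and
$$\sqrt N\|\theta\|\,\|\bar Y^{-1}\|\le(1+O(\mu))\|Z\|.\tag{19}$$

The Cauchy–Schwarz inequality gives $\operatorname{tr}\Sigma^{1/2}\le\|\bar Y^{-1}\|\,\|\bar Y\Sigma^{1/2}\|$. By (18) and (19),
$$\kappa\le(1+O(\mu))\,\omega\|\Delta\Phi D\|\,\|Z\|\le(1+O(\mu))\frac{\omega e}{2\sigma}.$$
This is (17). Since $\int\mu\,d\omega/\omega=O(1)$ over the interval considered, Lemma 5 gives (b). ∎

### B. Filter Design

The lower bounds were obtained one frequency at a time. We now construct causal, stable filters that meet them. The filters are parametrized by a scalar function
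$$\psi=\tau+\psi_0,\qquad\psi_0(s)=\sum_{k=1}^\ell\frac{\alpha_k}{s+\beta_k},\qquad\tau,\alpha_k>0,\quad\beta_k\ge1.$$
Put $\delta=\tau+\sum_k\alpha_k$. Given matrices $M_i$ with sum $I$, put $\Psi_i=(\tau/N)I+\psi_0M_i$, so that $\sum_i\Psi_i=\psi I$.

*Filter A (general $H$).* Fix $B$ with $A-BH$ Hurwitz. Also fix the $M_i$, a symmetric matrix $\Gamma>0$ and a matrix $\Xi$, all depending only on the system and the graph. Put
$$V=(sI-A+BH)^{-1}B,\qquad\hat W=(\hat W_1\ \cdots\ \hat W_N)=W+\psi_0\Xi\Phi^{-1}.$$
The local filter is
$$\Psi_i(I-\hat WCV)\zeta_i=\psi\hat W_i(y_i-C_iV\zeta_i)+\frac{\theta_i}{s+1}\Gamma^{-1}u_i.\tag{20}$$
After isolating the term $(\tau/N)\zeta_i$, this equation expresses $\zeta_i$ as the output of a stable, strictly proper system with inputs $\zeta_i,y_i,u_i$. We take a minimal realization of that system and feed back $\zeta_i$. The result has the form (7) and order $O(\ell+1)$.

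*Filter B ($H=I$, strongly redundant sensors).* With $M_i$ as in (10), let
$$\begin{aligned}\dot\zeta_i&=A\zeta_i+NK_i(y_i-C_i\zeta_i)+\frac N\tau\Big(\theta_iu_i+\sum_{k=1}^\ell\alpha_k\chi_{ik}\Big),\\ \dot\chi_{ik}&=-\beta_k\chi_{ik}+K_i(y_i-C_i\zeta_i)-M_i(\dot\zeta_i-A\zeta_i).\end{aligned}\tag{21}$$
Since $\operatorname{im}M_i\subseteq\operatorname{im}K_i$, we can take $\chi_{ik}\in\operatorname{im}K_i$. The order is then $n+\rho_i\ell$. For $\ell=0$ this is the high-gain filter of the form (8). Eliminating the $\chi_{ik}$ gives
$$\Psi_i(sI-A)\zeta_i=\psi K_i(y_i-C_i\zeta_i)+\theta_iu_i.$$
For this filter we set $\Gamma=I$, $\Xi=0$ and $\hat W=W$.

**Lemma 8.** *There is a constant $\delta_0\in(0,1)$ such that, for $\delta\le\delta_0$, both filters are admissible and*
$$e(\omega)\lesssim\min\Big\{|\psi(\mathrm j\omega)|^2,\frac1{(1+\omega)^2}\Big\}+\frac{\sigma^2}{(1+\omega)^2|\psi(\mathrm j\omega)|^2}.\tag{22}$$

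*Proof.* Both filters have the form $Y_i\zeta_i=Q_iy_i+\theta_iu_i$, with $Q_i=\bar Y\hat W_i$ and $\bar Y=\sum_iY_i$:
$$\begin{aligned}\text{A:}\quad&Y_i=(s+1)\Gamma\big[\Psi_i(I-\hat WCV)+\psi\hat W_iC_iV\big],&&\bar Y=(s+1)\psi\Gamma,\\ \text{B:}\quad&Y_i=\Psi_i(sI-A)+\psi K_iC_i,&&\bar Y=\psi\,(sI-A_K).\end{aligned}$$
Thus (16) holds. We estimate these matrices on the whole half-plane $\operatorname{Re}s\ge0$.

*Stability.* All terms of $\psi(s)$ lie in one closed quadrant, so
$$|\psi|\asymp\tau+\sum_k\frac{\alpha_k}{|s+\beta_k|}.\tag{23}$$
Put $g=|(s+1)\psi|$ and $g_0=\tau+|(s+1)\psi_0|$. Then
$$|\psi|\le g_0\le\delta,\qquad g_0\lesssim g,\qquad 1+g\asymp1+\tau|s|.$$
Also $\hat W=O(1/|s+1|)$. For both filters it follows that
$$Y_i=(\tau s/N)\Gamma+O(g_0),\qquad\bar Y^{-1}=O(1/g).$$
With respect to the orthogonal decomposition $\operatorname{span}\mathbf 1\oplus\mathbf 1^\perp$,
$$Y+\boldsymbol\Lambda=\begin{pmatrix}\bar Y/N&O(g_0)\\O(g_0)&(\tau s/N)I\otimes\Gamma+\Lambda_0\otimes I+O(g_0)\end{pmatrix}.$$

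For small $\delta_0$, the Hermitian part of the lower right block is uniformly positive definite. For large $\tau|s|$ its first term dominates. Its inverse is therefore $O(1/(1+g))$. The Schur complement is
$$\bar Y/N+O\big(g_0^2/(1+g)\big)=(\bar Y/N)(I+O(\delta)).$$
So $Y+\boldsymbol\Lambda$ is invertible. The block inversion formula and $g_0\lesssim g$ give
$$(Y+\boldsymbol\Lambda)^{-1}=\mathbf 1\mathbf 1^\top\otimes\bar Y^{-1}+O\Big(\frac1{1+g}\Big).\tag{24}$$

In both realizations, a free motion with $\zeta=0$ decays. An eigenvalue in $\operatorname{Re}s\ge0$ would therefore give a nonzero vector in the kernel of $Y(s)+\boldsymbol\Lambda$. Hence the interconnection is asymptotically stable.

*Convergence of the estimates.* The Laplace transform of the response of $-\eta$ to the initial state $x(0)$ is
$$(Y+\boldsymbol\Lambda)^{-1}\operatorname{col}(Q_iC_i-Y_iH)(sI-A)^{-1}x(0).$$
It suffices to show that $(Q_iC_i-Y_iH)(sI-A)^{-1}$ is stable. For Filter B it equals $-\Psi_i$. For Filter A,
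$$Q_iC_i-Y_iH=(s+1)\Gamma\big[(\psi\hat W_iC_i-\Psi_i\hat WC)(I-VH)-\Psi_i(H-\hat WC)\big],$$
and the claim follows from
$$I-VH=(sI-A+BH)^{-1}(sI-A),$$
$$H-\hat WC=(H-\psi_0\Xi C)(sI-A_K)^{-1}(sI-A).$$

*Cost.* Let $\mathcal R=(Q-Y(\mathbf 1\otimes\hat W))\Phi$. Its block rows $\mathcal R_i$ sum to zero, and
$$\Delta\Phi=\mathbf 1\otimes\psi_0\Xi+(Y+\boldsymbol\Lambda)^{-1}\mathcal R.\tag{25}$$
For Filter B, $\mathcal R_i=\psi K_iI_i-\Psi_iK$. For Filter A,
$$\mathcal R_i=(s+1)\Gamma(\psi\hat W_iI_i-\Psi_i\hat W)\big[I+C(sI-A+BH)^{-1}(K-\psi_0B\Xi)\big],\tag{26}$$
where the last bracket equals $(I-CV\hat W)\Phi$. In both cases $\mathcal R=O(|\psi|)$.

The first term of (24) annihilates $\mathcal R$. Therefore
$$\|\Delta\Phi\|\lesssim|\psi_0|+\frac{|\psi|}{1+g}\lesssim\min\Big\{|\psi|,\frac1{|s+1|}\Big\}.$$
Finally, $Z=O(1/g)$ by (16) and (24). This proves (22). ∎

The two terms of (22) balance when $|\psi|^2$ is close to $\sigma/\omega$. The next lemma shows what can be achieved with $\ell$ poles.

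**Lemma 9.** *For every integer $\ell\ge0$ there is a function $\psi$ with at most $\ell$ poles and $\delta\le\delta_0$ for which both filters satisfy*
$$J-NJ_c\lesssim(\ell+1)\,\sigma^{1-1/(4\ell+3)}.$$

*Proof.* Put $\lambda=\sigma^{-1/(4\ell+3)}$, and first suppose that $\lambda\ge\lambda_0$, a large constant. Choose
$$\tau=\sigma\lambda,\qquad\beta_k=\lambda^{4k-2},\qquad\alpha_k=\sqrt{\sigma\lambda\beta_k}=\lambda^{-2(\ell+1-k)}.$$
Then $\delta\le\lambda^{-2}+1/(\lambda^2-1)\le\delta_0$.

The numbers $\alpha_k$ increase with ratio $\lambda^2$. The numbers $\alpha_1/\beta_1,\dots,\alpha_\ell/\beta_\ell,\tau$ decrease with ratio $\lambda^2$. By (23),
$$|\psi(\mathrm j\omega)|\asymp\begin{cases}\sqrt{\sigma/\lambda},&\omega\le1,\\ \alpha_k/(\omega+\beta_k),&\lambda^{-2}\beta_k\le\omega\le\lambda^2\beta_k,\\ \tau,&\omega\ge\lambda^{4\ell}.\end{cases}$$
These $\ell+2$ intervals cover $[0,\infty)$. Up to constants, the integral of (22) over them is at most, respectively,
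$$\frac\sigma\lambda+\sigma\lambda,\qquad\frac{\alpha_k^2}{\beta_k}+\frac{\sigma^2\lambda^2\beta_k}{\alpha_k^2},\qquad\tau+\frac{\sigma^2}{\tau^2\lambda^{4\ell}}.$$
Each is at most $2\sigma\lambda$, which proves the claim.

If $\lambda<\lambda_0$, use instead the largest $\ell'<\ell$ for which $\lambda'=\sigma^{-1/(4\ell'+3)}\ge\lambda_0$. Then $\lambda'\le\lambda_0^3$, so $(\ell'+1)\sigma\lambda'\lesssim(\ell+1)\sigma\lambda$. ∎

### C. Optimal Performance

We can now state the main results. The first gives the optimal rate and the filter order that it requires.

**Theorem 10.** *Under the standing assumptions, let the sensors be redundant. Then*
$$J^*(\sigma)-NJ_c\asymp\sigma\log(1/\sigma).$$
*This rate is attained with local orders $O(\log(1/\sigma))$. In any family of filters attaining it, the largest local order is at least proportional to $\log(1/\sigma)$. If all orders are at most $m$, then $J-NJ_c\gtrsim\sigma^{1-2/(12m+9)}$.*

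*Proof.* For the upper bound, use Filter A with $\Gamma=I$, $M_i=I/N$ and $\Xi=0$, and apply Lemma 9 with $\ell=\lfloor\log(1/\sigma)\rfloor$. The lower bounds are Lemma 6.

Suppose a family with largest order $m$ has excess cost at most $c\,\sigma\log(1/\sigma)$. Put $t=\log(1/\sigma)/(m+1)$. If $t\ge1$, Lemma 6 gives $\exp(t/6)\lesssim ct$. Hence $t$ is bounded in terms of $c$. ∎

The second result gives the exact coefficient and a procedure that attains it.

**Theorem 11.** *Under the standing assumptions, let the sensors be strongly redundant. Then*
$$J^*(\sigma)=NJ_c+\frac{2\kappa}\pi\,\sigma\log\frac1\sigma+O(\sigma),\tag{27}$$
*with $\kappa$ given by (11). An admissible filter whose cost has the same expansion is obtained as follows.*

1. *Compute $\theta$, the Kalman gain $K$, and the matrices in (10) and (11).*
2. *Put $\Gamma=(N\|\theta\|^2\Sigma^{-1})^{1/4}$ and $\Xi=\sum_iM_i\Gamma U_iD^\dagger$.*
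3. *With $\delta_0$ from Lemma 8, put $\Omega=\delta_0^2/\sigma$, $\ell=\lceil(\log\Omega)^2\rceil$, and*
$$\tau=\sigma,\qquad\beta_k=\Omega^{(k-1)/\ell},\qquad\alpha_k=\tfrac2\pi\sqrt\sigma\big(\sqrt{\beta_{k+1}}-\sqrt{\beta_k}\big).$$
4. *Use the local filters (20).*

*Proof.* The lower bound is Lemma 7(b). Since $\delta\le\sigma+2\delta_0/\pi\le\delta_0$, the filter is admissible. It remains to compute its cost. Let $s=\mathrm j\omega$.

We have $\alpha_k=\frac{\sqrt\sigma}\pi\int_{\beta_k}^{\beta_{k+1}}t^{-1/2}dt$ and $\beta_{k+1}/\beta_k=1+O(1/\log\Omega)$. By (23),
$$|\psi|\asymp\sigma+\sqrt\sigma\int_1^\Omega\frac{t^{-1/2}}{\omega+t}\,dt.$$
This is of order $\sqrt\sigma$ on $[0,1]$, of order $\sqrt{\sigma/\omega}$ on $[1,\Omega]$, and of order $\sigma$ on $[\Omega,\infty)$. By (22), the two outer intervals contribute $O(\sigma)$ to the cost.

On $[1,\Omega]$ put $\mu=\omega^{-1/2}+\sqrt{\sigma\omega}+1/\log\Omega$. Compare $\psi_0$ with
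$$\sqrt{\frac\sigma s}=\frac{\sqrt\sigma}\pi\int_0^\infty\frac{t^{-1/2}}{s+t}\,dt.$$
The truncation at $1$, the truncation at $\Omega$ and the discretization cause relative errors of the order of the three terms of $\mu$, respectively. Also $\tau=O(\mu|\psi|)$ and $g=O(\mu)$. Hence
$$\psi=\sqrt{\sigma/s}\,(1+O(\mu)),\qquad\Psi_i=\psi(M_i+O(\mu)),\qquad(s+1)\hat W=h+O(\mu).$$
By (12), (26) and the definition of $Y_i$,
$$Y_i=\bar Y(M_i+O(\mu)),\qquad\mathcal R_iD=\psi\big(\Gamma S_i(I-S^\dagger S)+O(\mu)\big).$$

Let $\Delta'=(Y+\boldsymbol\Lambda)^{-1}\mathcal RD/\psi$, which is $O(1)$ by (24). Since $Y=O(g)=O(\mu)$,
$$\boldsymbol\Lambda\Delta'=\operatorname{col}\big(\Gamma S_i(I-S^\dagger S)\big)+O(\mu).$$
The block rows of $\Delta'$ are therefore $\Delta_i'=\Delta_0'+\Gamma U_i+O(\mu)$, where $\Delta_0'$ is their mean.

Because $\sum_i\mathcal R_i=0$, we also have $\sum_iY_i\Delta_i'=0$, and so $\sum_iM_i\Delta_i'=O(\mu)$. This gives
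$$\Delta_0'=-\sum_iM_i\Gamma U_i+O(\mu)=-\Xi D+O(\mu),$$
where we used $U_iD^\dagger D=U_i$, a consequence of (12). The first term of (25) cancels this mean. With (24), we obtain
$$\Delta\Phi D=\psi\big(\operatorname{col}(\Gamma U_i)+O(\mu)\big),\qquad Z=\frac{\mathbf 1\theta\otimes\Gamma^{-1}+O(\mu)}{(s+1)\psi}.$$
Consequently
$$e(\omega)=\frac\sigma\omega\Big(\operatorname{tr}\Gamma^2\Sigma+N\|\theta\|^2\operatorname{tr}\Gamma^{-2}+O(\mu)\Big)=\frac\sigma\omega\big(2\kappa+O(\mu)\big).$$
Since $\int_1^\Omega\mu\,d\omega/\omega=O(1)$, Lemma 5 gives (27). ∎

The third result determines the benefit of additional filter states.

**Theorem 12.** *Under the standing assumptions, let $H=I$ and let the sensors be strongly redundant. Let $J_\ell^*(\sigma)$ be the infimum of $J$ over admissible filters with $m_i\le n+\rho_i\ell$ for all $i$. Then, uniformly over integers $0\le\ell\le\log(1/\sigma)$,*
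$$J_\ell^*(\sigma)-NJ_c\asymp(\ell+1)\,\sigma^{1-1/(4\ell+3)}.$$
*In particular, the infimum of $J-NJ_c$ over all admissible filters of the form (8) is of order $\sigma^{2/3}$.*

*Proof.* Combine Lemma 7(a) with Lemma 9 for Filter B. The filters (8) have order $n$ and include Filter B with $\ell=0$. ∎

**Remark 13.** Lemma 7(a) restricts the order of only one node. In the setting of Theorem 12, a single node with $K_i\ne0$ that uses (8) limits the whole network to the rate $\sigma^{2/3}$, whatever filters (7) the others use.

**Remark 14.** Theorem 10 remains true if node $i$ receives each $\zeta_k+\sigma v_{ik}$ separately from its neighbors. The proofs of Lemmas 5 and 6 use only that $\mathbf L$ is a fixed matrix and that $\mathcal F,\mathcal G$ are block diagonal. For the upper bound, the node can form $u_i$ itself, which changes the noise amplitude by a constant factor.

The theorem also covers a fixed number of additional transmitted signals whose power is added to the cost. This amounts to appending zero rows to $H$.

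## V. Example

Consider a planar random walk observed along three directions:
$$A=0_{2\times2},\quad E=(I_2\ \ 0),\quad D=(0\ \ I_3),\quad H=I_2,\quad C_i=\Big(\cos\frac{2\pi i}3\ \ \sin\frac{2\pi i}3\Big).$$
No pair $(C_i,A)$ is detectable. Let the graph be the directed cycle on three nodes with unit weights, so that $\theta=(1\ 1\ 1)$.

Since $C^\top C=\frac32I$, we find $P=\sqrt{2/3}\,I$ and $K=\sqrt{2/3}\,C^\top$. The sensors are strongly redundant, with $\rho_i=1$. Moreover,
$$KK^\top=I,\qquad K\mathbf 1=0,\qquad(\Lambda^\dagger)^\top\Lambda^\dagger=\tfrac13\big(I-\tfrac13\mathbf 1\mathbf 1^\top\big).$$
Thus $\Sigma=\frac13K(\Lambda^\dagger)^\top\Lambda^\dagger K^\top=\frac19I$, which gives $\kappa=2$ and $\Gamma=3I$. By Theorem 11,
$$J^*(\sigma)=2\sqrt6+\frac4\pi\,\sigma\log\frac1\sigma+O(\sigma).$$
Theorems 10 and 12 give the following rates.

| States per node | 2, as in (8) | 3 | 4 | Unrestricted |
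|---|---|---|---|---|
| Order of the optimal $J-2\sqrt6$ | $\sigma^{2/3}$ | $\sigma^{6/7}$ | $\sigma^{10/11}$ | $\sigma\log(1/\sigma)$ |

## VI. Conclusion

We have determined the small-noise behavior of the $\mathcal H_2$ optimal distributed filtering problem over all linear time-invariant filters that exchange their estimates. For redundant sensors the excess cost has order $\sigma\log(1/\sigma)$, and no architecture of fixed order attains this rate. For strongly redundant sensors the leading term has a closed form, although the problem is non-convex. For full-state estimation with such sensors, we also obtained the exact exponents that relate cost to filter order.

The results are asymptotic in $\sigma$, for a fixed system and graph. They do not give the coefficient without strong redundancy, and they do not cover nonlinear filters or the $\mathcal H_\infty$ criterion.

## References

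[1] J. Jiao, H. L. Trentelman, and M. K. Camlibel, "$\mathcal H_2$ and $\mathcal H_\infty$ suboptimal distributed filter design for linear systems," arXiv:2002.02830, 2020.

[2] R. Olfati-Saber, "Distributed Kalman filtering for sensor networks," in *Proc. IEEE Conf. Decision and Control*, 2007.

[3] R. Carli, A. Chiuso, L. Schenato, and S. Zampieri, "Distributed Kalman filtering based on consensus strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[4] J. Kim, H. Shim, and J. Wu, "On distributed optimal Kalman-Bucy filtering by averaging dynamics of heterogeneous agents," in *Proc. IEEE Conf. Decision and Control*, 2016.

[5] S. Battilotti, F. Cacace, M. d'Angelo, and A. Germani, "Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems," *Automatica*, vol. 122, 2020.

[6] I. Perez-Salesa, R. Aldana-Lopez, and C. Sagues, "A note on optimal distributed state estimation for linear time-varying systems," arXiv:2510.18712, 2025.

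[7] V. Ugrinovskii, "Distributed robust estimation over randomly switching networks using $H_\infty$ consensus," *Automatica*, vol. 49, 2013.

[8] A. J. Savas, V. Srivastava, and N. E. Leonard, "On distributed linear filtering with noisy communication," in *Proc. American Control Conf.*, 2017.

[9] Z. Li, M. Sun, X. Yu, M. Lei, and S. Cai, "Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR," arXiv:2612.14530, 2026.

[10] S. J. Grossman and J. E. Stiglitz, "On the impossibility of informationally efficient markets," *Amer. Econ. Rev.*, vol. 70, 1980.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[12] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sbornik*, vol. 7, 1969.

[13] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: characterization and synthesis," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

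[14] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.
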